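# Inverting the Light Transport of a Passive Scene from Polylogarithmically Many Images

Claude

*Autonomous unpublished manuscript*

## Abstract

How many images does it take to invert an unknown $N\times N$ light transport matrix $T$? The compressive inverse theory of Chu et al. needs $T^{-1}$ to be sparse in a known basis and small submatrices of $T$ to be almost perfectly conditioned. We remove both assumptions for *passive* scenes, those for which $T^{-1}$ is diagonally dominant by columns after a positive weighting of its rows. This class contains the energy-conserving radiosity model and the inverse of every nonsingular M-matrix or complex H-matrix, symmetric or not.

For a passive scene, $O(\varepsilon^{-2}\log^3N)$ noise-free images under nonadaptive random patterns yield, by linear programming, a matrix $B$ such that the rows of $BT-I$ have weighted mean norm at most $\varepsilon$. If $\Pi$ is a known bound on the ratio of the weights, then $O(\log^5(N\Pi))$ adaptive images yield a feedback rule that solves any system $Tx=c$ to relative error $\varepsilon$ with $O(\log(N\Pi/\varepsilon))$ further images. Neither method uses the transpose. Both extend to every invertible $T$ at the cost of a factor $(1+\chi)^2$, where $\chi$ measures the failure of passivity. For the first task, this trade-off is optimal up to a factor $O(\log^3N)$ whenever it calls for fewer than $N$ images. Complete proofs follow the references.

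## 1 Introduction

A forward light transport matrix (f-LTM) $T$ sends an illumination pattern $x$ to the image $Tx$. Its inverse (i-LTM) tells us which pattern produces a desired image, and it separates a photograph into light bounces [20]. A scene performs only the forward operation. Measuring $T$ column by column takes $N$ images, and $N$ is the number of pixels.

Chu, Ng, Pahwa, Quek and Huang [10] observed that patterns $L$ and images $Y=TL$ satisfy $T^{-1}Y=L$, so the images can serve as a sensing matrix for the rows of $T^{-1}$. They prove that $\ell_1$ minimization recovers $k$-sparse rows if

$$\kappa_{2k}^2(T)\,\gamma(2k)<1+\sqrt2. \tag{1}$$

Here $\kappa_{2k}$ is the condition number taken over submatrices with $2k$ columns, and $\gamma\ge1$ is an isometry ratio of the patterns. Ordinary scenes violate these assumptions. Two patches that send each other a fraction $a$ of their light have $\kappa_2=(1+a)/(1-a)$, so Eq. 1 fails for $a\ge0.22$, however many patterns are used. Moreover, a patch can receive light from thousands of others, so the i-LTM need not be sparse.

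We show that conservation of energy can replace both assumptions. The reason is geometric (Lemma 3.1). Given any $N$ vectors, one can attach to each of them $O(\log N)$ others, which we call its *anchors*, with the following property. If the vectors nearly satisfy a diagonally dominant system of relations, then on average the terms of the $i$-th relation lie close to the span of the anchors of vector $i$. Distances to these spans are the right weights for $\ell_1$ minimization. This leads to three results.

- **One batch of images** (Theorem 3.1). For a passive scene, $O(\varepsilon^{-2}\log^3N)$ Bernoulli patterns give an approximate i-LTM with weighted mean row error $\varepsilon$.
- **Arbitrary precision** (Theorem 3.2). After polylogarithmically many adaptive images, the i-LTM of a passive scene can be applied to any vector by feedback, with logarithmically many images per vector. The counts depend on $N$, the accuracy and the range of the weights, but not on the condition number. Inverse-polynomial noise is tolerated.
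- **The trade-off for general scenes** (Theorem 4.1). The cost is governed by an *activity* $\chi$, which vanishes for passive scenes. With uniform weights, the optimal number of images for mean row error $\varepsilon\le1/20$ is $\min\{N,(1+\chi)^2/\varepsilon^2\}$, up to a factor $O(\log^3N)$.

We count images, treat square matrices, and work in exact arithmetic. The algorithms are randomized, and they use only linear algebra and linear programs of polynomial size.

## 2 Previous Work

### 2.1 Inverse light transport

Seitz et al. [20] introduced interreflection cancellation operators and computed them from a full scan of the scene. Bai et al. [3] invert an acquired f-LTM by a series whose convergence depends on the reflectances. Peers et al. [18] acquire the f-LTM compressively. O'Toole and Kutulakos [17] run Krylov methods optically, at a cost that depends on the spectrum of $T$. We take from [10] the idea of fitting the inverse directly to pairs of patterns and images. The backward probing of Chiu and Demanet [9] does this within a known linear family of matrices.

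### 2.2 Inversion from matrix–vector products

Without structure, solving $Tx=c$ from forward products alone takes $\Omega(N)$ products, even for perfectly conditioned $T$ [12]. Further limits of transpose-free computation are given in [13].

The closest positive result is by Jambulapati et al. [14]. They invert $T$ with polylogarithmically many adaptive products when $T^{-1}$ is a *symmetric* M-matrix. Their method rests on semidefinite programming and the Loewner order. It also gives a spectral approximation and nearly linear running time, neither of which we claim. Our results need no symmetry or sign pattern, the noise-free counts contain no condition number, and the first is nonadaptive (Table 1).

| | Assumption on $T^{-1}$ | Patterns | Role of conditioning | Output |
|---|---|---|---|---|
| Chu et al. [10] | sparse in a known basis | nonadaptive | must satisfy Eq. 1 | $T^{-1}$ |
| Jambulapati et al. [14] | symmetric M-matrix | adaptive | polylogarithmic factor | spectral approximation, solver |
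| Theorem 3.1 | passivity | nonadaptive | none | approximate inverse, in row mean |
| Theorem 3.2 | passivity | adaptive | only in the noise tolerance | solver |

Table 1: Assumptions and guarantees of methods that invert $T$ from few forward products.

### 2.3 Compressed sensing with correlated measurements

Kelner et al. learn sparse walk-summable Gaussian models without condition number bounds [15]. They also repair the Lasso by rescaling when the covariance is diagonal plus low rank [16]. Chandrasekaran et al. [8] handle arbitrary designs when the support is random. The idea of leaving a few strongly correlated directions unpenalized comes from this literature. What is new here is that suitable directions always exist for a passive scene, differ from row to row, and can be found from the images.

We also use Maurey's sampling argument [19] and assignments with equal capacities [2]. Testing a balance law against an optimal transport potential has a continuous precedent in Serre's work [21]. Retraining on the errors that an iteration leaves behind is the principle of bootstrap multigrid [5].

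## 3 Compressive Inverse for Passive Scenes

Throughout, $N\ge2$, $T=(t_{ij})\in\mathbb C^{N\times N}$ is invertible, $A=(a_{ij})=T^{-1}$, and $0<\delta\le1/2$. An *image* is one product $Tx$. Signed or complex patterns cost at most four nonnegative ones. We write $M_i$ for row $i$ of a matrix $M$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For nonnegative weights $\pi$, put

$$\|M\|_\pi=\sum_i\pi_i\|M_i\|.$$

A *Bernoulli matrix* with $m$ columns has independent uniform entries $\pm m^{-1/2}$. The letter $C$ denotes absolute constants.

### 3.1 Passivity and activity

**Definition 3.1.** For weights $\pi>0$, the *excess* of column $j$ and the *activity* of $T$ are

$$d_j=\Big(\sum_{i\ne j}\pi_i|a_{ij}|-\pi_j|a_{jj}|\Big)_+,\qquad \chi_\pi(T)=\max_i\frac1{\pi_i}\sum_jd_j|t_{ji}|. \tag{2}$$

The scene is *passive* if $d=0$ for some $\pi$.

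By the triangle inequality, every matrix $X$ with $N$ rows satisfies

$$\|TX\|_d\le\chi_\pi(T)\,\|X\|_\pi. \tag{3}$$

In the radiosity model, $T=(I-R)^{-1}F$. The diagonal matrix $F$ is the first bounce, and $r_{ij}$ is the fraction of the flux leaving patch $j$ that is reflected by patch $i$. Conservation of energy says that $\sum_i|r_{ij}|\le1$. The scene is then passive with $\pi_i=|f_{ii}|$, however close the albedos are to one. This remains true if the entries of $R$ carry phases, as they do under modulated illumination.

More generally, $T$ is passive whenever $A$ is a nonsingular H-matrix, since that means strict dominance for some $\pi$. If $A$ is an M-matrix, one can take $\pi$ to be the column sums of $T$.

If $T=(I-R)^{-1}$ and the columns of $|R|$ sum to at most $1+g$, then $\chi_{\mathbf 1}(T)\le g\|T\|_{1\to1}$. Thus poor conditioning enters the activity only when multiplied by a gain of energy.

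### 3.2 Reconstruction from one batch of images

#### 3.2.1 Where does the ill-conditioning lie?

Row $Y_j$ of an image matrix lists the values seen at pixel $j$. These rows can be very long and almost dependent. The next lemma shows that, for an average row of a passive i-LTM, the large components are confined to $O(\log N)$ directions.

**Lemma 3.1 (anchors).** *There is an absolute constant $C_0\ge1$ with the following property. Let $Y\in\mathbb C^{N\times m}$ and $\ell=\ln(N/\delta)$. A randomized algorithm that sees only $Y$ finds index sets $J_i\ni i$ such that, with probability at least $1-\delta$, every $|J_i|\le C_0\ell$ and the distances*

$$w_{ij}=\operatorname{dist}\big(Y_j,\ \operatorname{span}\{Y_p:p\in J_i\}\big)$$

*satisfy*

$$\sum_{i,j}\pi_i|a_{ij}|\,w_{ij}\le C_0\ell\,\big(\|AY\|_\pi+\|Y\|_d\big) \tag{4}$$

*simultaneously for all $A\in\mathbb C^{N\times N}$ and all $\pi>0$, with $d$ given by Eq. 2.*

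For a passive scene and $Y=TL$, the right side is $C_0\ell\|L\|_\pi$. It depends on the size of the patterns and not on the size of the images. The algorithm solves one assignment problem and then selects anchors greedily.

#### 3.2.2 Which $\ell_1$ program works?

Given patterns $L$, images $Y$ and an integer $k$, compute the weights $w_{ij}$. Let row $i$ of $B$ solve

$$(\mathrm P)\qquad\min_b\ \Phi_i(b)=\|bY-L_i\|_1+\frac1{\sqrt k}\sum_jw_{ij}|b_j|.$$

For real data this is a linear program. For complex data, replace each modulus $|z|$ by $|\operatorname{Re}z|+|\operatorname{Im}z|$ to obtain one. In both cases $\Phi_i(B_i)\le2\min\Phi_i$, which is all we use.

As in [10], the condition on the measurements is a dictionary-adapted restricted isometry property [7].

**Definition 3.2.** $Y$ is a *$2k$-isometric sketch* of a matrix $D$ with $N$ rows if $\frac12\|hD\|\le\|hY\|\le2\|hD\|$ for every row vector $h$ with at most $2k$ nonzero entries.

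**Lemma 3.2.** *Suppose that $Y$ is a $2k$-isometric sketch of $D$, that the conclusion of Lemma 3.1 holds, and that $k\ge C_0\ell$. Then, for every $\pi>0$,*

$$\|(B-A)D\|_\pi\le12\sqrt m\,\|AY-L\|_\pi+\frac{12C_0\ell}{\sqrt k}\big(\|AY\|_\pi+\|Y\|_d\big). \tag{5}$$

Here $k$ is only an accuracy parameter, and $A$ may be dense.

**Theorem 3.1.** *Let $T$ be invertible, let $X$ be a fixed matrix with $N$ rows, and let $0<\varepsilon\le1$. Take $L=XG$ and $Y=TL$, where $G$ is Bernoulli with $m\ge C\varepsilon^{-2}\ln^3(N/\delta)$ columns. With probability at least $1-\delta$, program (P), with a suitable $k=O(\varepsilon^{-2}\ln^2(N/\delta))$, returns $B$ such that*

$$\|(BT-I)X\|_\pi\le\varepsilon\,\big(1+\chi_\pi(T)\big)\,\|X\|_\pi\qquad\text{for every }\pi>0.$$

*In particular, if $T$ is passive with weights $\pi$ and $X=I$, then*

$$\sum_i\pi_i\|(BT-I)_i\|\le\varepsilon\sum_i\pi_i.$$

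To interpret this, light the scene with a new random pattern $x$ of mean zero and covariance $XX^*$, and apply $B$ to the photograph. Then $\|((BT-I)X)_i\|$ is the root mean square error in the recovered $x_i$. The algorithm does not need to know $\pi$.

### 3.3 Reconstruction to arbitrary precision

Theorem 3.1 controls an average and does not make $\|BT-I\|$ small. However, it applies to every $X$, including the one that describes the error left by earlier corrections. We can therefore train a second matrix on the errors of the first, and continue. After logarithmically many stages the mean error is small enough to control the operator norm.

We say that the images have *noise level* $\eta$ if pattern $x$ returns $\widetilde T(x)=Tx+\xi$ with $\|\xi\|\le\eta\|x\|$. The noise may depend arbitrarily on the past.

**Theorem 3.2.** *Suppose that $\chi_\pi(T)\le\chi$ for some unknown weights $1\le\pi_i\le\Pi$, where $\chi$ and $\Pi$ are known. Put $\Lambda=\ln(N\Pi/\delta)$ and $t=\lceil\log_2(2N\Pi)\rceil$.*

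*(a) From $O((1+\chi)^2\Lambda^5)$ adaptive noise-free images one can compute matrices $B^{(0)},\dots,B^{(t-1)}$ with the following property, with probability at least $1-\delta$. For every $c$ and $n$, the iteration*

$$x_0=0,\qquad x_{s+1}=x_s+B^{(s\bmod t)}\big(c-\widetilde T(x_s)\big) \tag{6}$$

*satisfies*

$$\|x_n-T^{-1}c\|\le4N^2\Pi^2\,2^{-n}\,\|T^{-1}c\|.$$

*(b) Suppose also that a bound $\kappa\ge\max(\|T\|,\|T^{-1}\|)$ is known. There is $\eta_0\ge(N\Pi\kappa(1+\chi)/\delta)^{-C}$ such that (a) holds at every noise level $\eta\le\eta_0$, in both training and use, with the additional error $(\eta/\eta_0)\|T^{-1}c\|$.*

Each step of Eq. 6 costs one image. For an energy-conserving scene with $F=I$, we have $\chi=0$ and $\Pi=1$. Training then takes $O(\log^5N)$ images, and each solve takes $O(\log(N/\varepsilon))$.

## 4 Consequences and Limits

**Bounce separation.** In the radiosity model with known $F$, we have $Rc=c-FT^{-1}c$. The $p$-th bounce of a photograph $c$ is $R^{p-1}FT^{-1}c$ [20]. It is therefore obtained from $p$ runs of Eq. 6, without a scan of the scene.

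**Recovery of a compressible i-LTM.** Being able to apply $T^{-1}$ lets us choose the sensing matrix, which the method of [10] could not do.

**Corollary 4.1.** *In the setting of Theorem 3.2(a), let $T$ be real, let $W$ be a known orthogonal matrix, and let $\alpha\ge\|T^{-1}\|$ be known. Put $H=W^{\mathsf T}T^{-1}W$, and let $k\ge1$ and $0<\varepsilon\le1/2$. From*

$$O\big((1+\chi)^2\Lambda^5+k\Lambda\log(N\Pi/\varepsilon)\big)$$

*images, convex programming gives $\widehat H$ such that, with probability at least $1-\delta$, every row satisfies*

$$\|\widehat H_i-H_i\|\le\frac C{\sqrt k}\min_{h\ k\text{-sparse}}\|H_i-h\|_1+C\varepsilon\alpha.$$

**Comparison with the best possible.** The following lower bounds allow adaptive patterns, randomization and unlimited computation, with noise-free images.

**Theorem 4.1.** *Consider algorithms that succeed with probability at least $2/3$ for every real invertible $T$ with $\chi_{\mathbf 1}(T)\le\chi$.*

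*(a) Let $\chi\ge0$ and $0<\varepsilon\le1/20$. Finding $B$ with $\frac1N\sum_i\|(BT-I)_i\|\le\varepsilon$ requires $\Omega(\min\{N,(1+\chi)^2/\varepsilon^2\})$ images.*

*(b) Let $\chi\ge1$. Given $c$, finding $x$ with $\|x-T^{-1}c\|\le\frac12\|T^{-1}c\|$ requires $\Omega(\min\{N,\chi\})$ images. For any $g>0$, this holds even if $T=(I-R)^{-1}$ and all columns of $|R|$ sum to at most $1+g$.*

Apply Theorem 3.1 with accuracy $\varepsilon/(1+\chi)$, or scan the scene if that is cheaper. This matches (a) up to a factor $O(\log^3N)$. Part (b), with $\chi=N$, shows that conservation of energy is a sharp threshold for signed $R$. Column sums of $|R|$ at most $1$ allow polylogarithmically many images, whereas any larger bound forces $\Omega(N)$ in the worst case.

## 5 Conclusion and future work

Passivity is enough to invert a light transport matrix from polylogarithmically many forward images, provided, for high precision, that the weights have polynomial range. For general matrices, the activity determines the worst-case cost of approximate inversion up to logarithmic factors.

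Several questions remain. For solving systems, the exponent of $\chi$ lies between 1 and 2. We have not optimized constants or logarithms, and we report no experiments. The proved noise tolerance is inverse polynomial, which is well below the noise of a camera. An unknown, non-diagonal first bounce is covered only through its effect on $\chi$.

## Supplementary Material

### S1 Proof of Lemma 3.1

We distribute random test vectors equally among the pixels. The dual solution of this assignment gives each pixel a linear functional that, after rescaling the rows, is largest at that pixel. We then show that the slack of this functional at any other row bounds the distance of that row from a small subspace.

By passing to orthonormal coordinates on the row span, assume $m\le N$. Let $K$ be the least multiple of 6 with $K\ge m+8\ell$. Put $n=2KN$ and $r=\lceil4\ln n\rceil$, so that $r=O(\ell)$. Draw independent columns $g_1,\dots,g_n\in\mathbb C^m$ whose real and imaginary parts are independent standard Gaussian vectors. Until Step 5, the indices $i,j$ range only over nonzero rows of $Y$.

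Let $\phi_{ib}$ be the unimodular number with $\phi_{ib}Y_ig_b=|Y_ig_b|$. For a set $S\subset\{1,\dots,n\}$ of size $K$, define

$$\Delta(i,j,S)=\inf_{\lambda\in\mathbb R,\ |\omega|=1}\ \frac1K\sum_{b\in S}\Big|\lambda|Y_ig_b|-\operatorname{Re}(\omega\phi_{ib}Y_jg_b)\Big|.$$

Put $\beta=e^{-6}/8$ and $c_0=\beta/9$.

**Step 1: four events.** For a suitable absolute constant $C_1$, each of the following fails with probability at most $\delta/4$.

- **(E1)** $|Y_jg_b|\le C_1\sqrt\ell\,\|Y_j\|$ for all $j,b$.
- **(E2)** For each $j$, fewer than $n/2$ indices $b$ have $|Y_jg_b|\le\|Y_j\|/2$.
- **(E3)** Every matrix formed from $K$ of the $g_b$ has norm at most $C_1\sqrt{K\ell}$.
- **(E4)** There are no $i,S,j_1,\dots,j_r$ such that $\Delta(i,j_a,S)<c_0\sigma_a$ for all $a\le r$, where $\sigma_a=\operatorname{dist}(Y_{j_a},\operatorname{span}\{Y_i,Y_{j_1},\dots,Y_{j_{a-1}}\})$.

We have $\Pr(|Y_jg_b|>u\|Y_j\|)=e^{-u^2/2}$, so a union bound gives (E1). Since $1-e^{-1/8}<1/8$, Hoeffding's inequality bounds the failure probability of (E2) by $Ne^{-n/4}$. A real standard Gaussian $m\times K$ matrix has norm above $\sqrt m+\sqrt K+u$ with probability at most $e^{-u^2/2}$ [11]. Applying this to the real and imaginary parts of at most $n^K$ matrices gives (E3).

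For (E4), fix $i,S,j_1,\dots,j_r$. We may assume that every $\sigma_a>0$. Condition on the values $Y_ig_b,Y_{j_1}g_b,\dots,Y_{j_{a-1}}g_b$ for $b\in S$. They determine the first $a-1$ values of $\Delta$, the phases $\phi_{ib}$, and the numbers $y_b=|Y_ig_b|$. Write $\phi_{ib}Y_{j_a}g_b=u_b+\mathrm iv_b$. Conditionally, the $u_b$ and $v_b$ are independent real Gaussians of variance $\sigma_a^2$, with some means.

Split $S$ into $K/3$ triples. On each triple, regard $y,u,v$ as vectors in $\mathbb R^3$. Call the triple *thin* if

$$\min\big\{\operatorname{dist}(u,\operatorname{span}\{y,v\}),\ \operatorname{dist}(v,\operatorname{span}\{y,u\})\big\}\le\beta\sigma_a.$$

Given $y$ and $v$, the component of $u$ along a unit vector orthogonal to both is Gaussian with variance $\sigma_a^2$. The same holds with $u$ and $v$ exchanged. So each triple is thin with probability at most $2\beta$, independently of the others.

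One of $|\operatorname{Re}\omega|$ and $|\operatorname{Im}\omega|$ is at least $1/\sqrt2$. Hence a triple that is not thin contributes at least $\beta\sigma_a/\sqrt2$ to the sum defining $\Delta$, for every $\lambda$ and $\omega$. Since $6\sqrt2<9$, the inequality $\Delta(i,j_a,S)<c_0\sigma_a$ forces at least $K/6$ thin triples. This has conditional probability at most $2^{K/3}(2\beta)^{K/6}=e^{-K}$.

Multiplying over $a$ and taking a union bound, (E4) fails with probability at most

$$N^{r+1}n^Ke^{-Kr}\le e^{Kr/4}e^{Kr/4}e^{-Kr}\le\delta/4.$$

From now on assume all four events.

**Step 2: the assignment.** Choose disjoint sets $S_i\subset\{1,\dots,n\}$ of size $K$ that maximize $\sum_i\sum_{b\in S_i}\ln|Y_ig_b|$. This is a transportation problem, so its linear relaxation has an integral optimum. Exponentiating optimal dual variables gives numbers $s_j>0$ and $\tau_b\ge1$ such that

$$|Y_jg_b|\le s_j\tau_b\quad\text{for all }j,b. \tag{7}$$

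By complementary slackness, equality holds for $b\in S_j$, and $\tau_b=1$ for every unassigned $b$.

At least $n/2$ indices are unassigned, so (E2) gives $s_j\ge\|Y_j\|/2$. The equality cases and (E1) then give

$$\tfrac12\|Y_j\|\le s_j\le C_1\sqrt\ell\,\|Y_j\|,\qquad1\le\tau_b\le\tau:=2C_1\sqrt\ell. \tag{8}$$

**Step 3: the functionals.** Define

$$z_i=\frac1K\sum_{b\in S_i}\frac{\phi_{ib}}{\tau_b}\,g_b,\qquad\mu_{ij}=s_j-|Y_jz_i|.$$

Then $Y_iz_i=s_i$, and (E3) gives $\|z_i\|\le C_1\sqrt\ell$. Choose a unimodular $\omega$ with $\omega Y_jz_i=|Y_jz_i|$. Then

$$\mu_{ij}=\frac1K\sum_{b\in S_i}\frac1{\tau_b}\Big(s_j\tau_b-\operatorname{Re}(\omega\phi_{ib}Y_jg_b)\Big).$$

Every bracket is nonnegative by Eq. 7, and $s_j\tau_b=(s_j/s_i)|Y_ig_b|$ for $b\in S_i$. Therefore

$$\Delta(i,j,S_i)\le\tau\mu_{ij}. \tag{9}$$

**Step 4: the anchors.** Start with $J_i=\{i\}$. While some $j$ satisfies

$$c_0\operatorname{dist}\big(Y_j,\operatorname{span}\{Y_p:p\in J_i\}\big)>\tau\mu_{ij},$$

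add such a $j$ to $J_i$. By Eq. 9, making $r$ additions would violate (E4). So $|J_i|\le r$, and at termination

$$w_{ij}\le(\tau/c_0)\,\mu_{ij}. \tag{10}$$

**Step 5: summation.** For a zero row $Y_i$, put $s_i=0$, $z_i=0$ and $J_i=\{i\}$, and define $\mu$ by the same formula. By Eq. 8, Eq. 10 now holds for all pairs $i,j$.

Let $A$ and $\pi$ be arbitrary. For each $i$,

$$C_1\sqrt\ell\,\|(AY)_i\|\ge\Big|\sum_ja_{ij}Y_jz_i\Big|\ge|a_{ii}|s_i-\sum_{j\ne i}|a_{ij}|(s_j-\mu_{ij}).$$

Multiply by $\pi_i$, sum over $i$, and use $\mu_{ii}=0$:

$$\sum_{i,j}\pi_i|a_{ij}|\mu_{ij}\le C_1\sqrt\ell\,\|AY\|_\pi+\sum_js_j\Big(\sum_{i\ne j}\pi_i|a_{ij}|-\pi_j|a_{jj}|\Big).$$

The last sum is at most $\sum_js_jd_j\le C_1\sqrt\ell\,\|Y\|_d$. Together with Eq. 10, this proves Eq. 4. ∎

### S2 Proofs of Lemma 3.2 and Theorem 3.1

**Proof of Lemma 3.2.** Fix $i$. We first show that every row vector $h$ satisfies

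$$\|hD\|\le2\|hY\|+\frac{4V}{\sqrt k},\qquad V=\sum_jw_{ij}|h_j|. \tag{11}$$

For each $j$, choose a row vector $v_j$ such that $v_j-e_j$ is supported on $J_i$ and $\|v_jY\|=w_{ij}$. Definition 3.2 gives $\|v_jD\|\le2w_{ij}$. Write $h=h^0+\sum_jh_jv_j$, where $h^0$ is supported on $J_i$. Terms with $w_{ij}=0$ are annihilated by both $Y$ and $D$, so we discard them. If $V=0$, then Eq. 11 follows from Definition 3.2.

Otherwise let the random vector $\zeta$ equal $Vh_jv_j/(|h_j|w_{ij})$ with probability $w_{ij}|h_j|/V$. Let $h'$ be $h^0$ plus the mean of $k$ independent copies of $\zeta$. Then $h'$ is $2k$-sparse and $\mathbb Eh'=h$. Since $\|\zeta Y\|=V$ and $\|\zeta D\|\le2V$,

$$\mathbb E\|(h-h')Y\|\le V/\sqrt k,\qquad\mathbb E\|(h-h')D\|\le2V/\sqrt k.$$

Also,

$$\|hD\|\le2\|h'Y\|+\|(h-h')D\|\le2\|hY\|+2\|(h-h')Y\|+\|(h-h')D\|.$$

Taking expectations proves Eq. 11.

Now take $h=B_i-A_i$. The triangle inequality and $\Phi_i(B_i)\le2\Phi_i(A_i)$ give

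$$\|hD\|\le4\Phi_i(B_i)+4\Phi_i(A_i)\le12\sqrt m\,\|(AY-L)_i\|+\frac{12}{\sqrt k}\sum_jw_{ij}|a_{ij}|.$$

Sum with weights $\pi_i$ and apply Eq. 4. ∎

**The isometry estimate.** A Bernoulli matrix with $m$ columns preserves all norms in a fixed real $p$-dimensional subspace within factors $3/4$ and $5/4$, except with probability $2C^pe^{-m/C}$ [1, 4]. Fix $D$. For each support of size at most $2k$, the real and imaginary parts of $hD$ lie in a real subspace of dimension at most $4k$. By a union bound, if $m\ge Ck\ln(N/\delta)$, then with probability at least $1-\delta$,

$$\tfrac34\|hD\|\le\|hDG\|\le\tfrac54\|hD\|\quad\text{for all }2k\text{-sparse }h. \tag{12}$$

**Proof of Theorem 3.1.** Put $\ell=\ln(3N/\delta)$, $k=\lceil(15C_0\ell/\varepsilon)^2\rceil$ and $D=TX$. Apply Eq. 12 to $D$ and to $X$, and Lemma 3.1 to $Y=DG$, each with failure probability $\delta/3$. Then $AY=L$ and $\|AY\|_\pi\le\frac54\|X\|_\pi$. By Eq. 3, $\|Y\|_d\le\frac54\chi_\pi(T)\|X\|_\pi$. Since $(B-A)D=(BT-I)X$, Eq. 5 gives the theorem. ∎

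### S3 Proof of Theorem 3.2

We prove (b) and then indicate the simplification for (a). Put $P=\sum_i\pi_i$ and $\bar P=N\Pi\ge P$. Since $\pi_i\ge1$, every matrix satisfies $\|M\|\le\|M\|_\pi\le P\|M\|_F$. Set

$$\ell=\ln(3Nt/\delta),\qquad k=\big\lceil(384C_0\ell(1+\chi))^2\big\rceil,\qquad m=\lceil Ck\ell\rceil,$$

$$\nu=\frac1{400\kappa\sqrt{Nm}},\qquad\Gamma=\frac{\bar P}\nu,\qquad\eta_0=\frac\nu{256\,\kappa\bar P^4t^2\Gamma}.$$

This $\eta_0$ has the stated size. Superscripts denote stages. Define

$$E^{(s)}=I-B^{(s)}T,\qquad X^{(0)}=I,\qquad X^{(s+1)}=\big[\,4E^{(s)}X^{(s)},\ I\,\big].$$

Write $E^{(u,v)}=E^{(u-1)}\cdots E^{(v)}$, with $E^{(u,u)}=I$. We construct the $B^{(s)}$ in order so that

$$\|X^{(s+1)}\|_\pi\le2P,\qquad\|B^{(s)}\|\le\Gamma. \tag{13}$$

Note that $\|X^{(0)}\|_\pi=P$. The blocks of $X^{(u)}$ are the matrices $4^{u-v}E^{(u,v)}$. Hence, once the stages before $s$ are complete,

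$$\|E^{(u,v)}\|\le2P\,4^{v-u}\qquad(0\le v\le u\le s). \tag{14}$$

**Stage $s$.** Draw fresh $N\times m$ Bernoulli matrices $G^{(0)},\dots,G^{(s)},G'$. Applying $\widetilde T$ column by column, compute

$$Z^{(0)}=G^{(0)},\qquad Z^{(u+1)}=4\big(Z^{(u)}-B^{(u)}\widetilde T(Z^{(u)})\big)+G^{(u+1)}\quad(u<s).$$

Let $B^{(s)}$ be the output of (P) for

$$L=Z^{(s)},\qquad Y=\widetilde T(L)+\nu G'.$$

The stage uses $(s+1)m$ images. All stages together use at most $t^2m=O((1+\chi)^2\Lambda^5)$.

**Effect of the noise.** Let $\Xi^{(u)}$ be the noise in $\widetilde T(Z^{(u)})$. Unrolling the recursion gives

$$Z^{(u)}=\sum_{v\le u}4^{u-v}E^{(u,v)}G^{(v)}-\sum_{v<u}4^{u-v}E^{(u,v+1)}B^{(v)}\Xi^{(v)}.$$

Put $z=\max_{u\le s}\|Z^{(u)}\|_F$. By Eq. 14, the first sum has Frobenius norm at most $2Pt\sqrt N$. The second has Frobenius norm at most $8Pt\Gamma\eta z\le z/2$. Hence $z\le4Pt\sqrt N$.

For $u=s$, the first sum is $X^{(s)}G$, where $G$ is the stack of $G^{(0)},\dots,G^{(s)}$. The choice of $\eta_0$ therefore gives

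$$\kappa\|L-X^{(s)}G\|_F\le\nu/8,\qquad\|\Xi^{(s)}\|_F\le\nu/8. \tag{15}$$

**The induction step.** Put $D=[\,TX^{(s)},\ \nu I\,]$. Both $D$ and $X^{(s)}$ are fixed before the stage begins. With conditional probability at least $1-\delta/t$, three things hold: Eq. 12 for $X^{(s)}$ and $G$, Eq. 12 for $D$ and the stack $\binom G{G'}$, and the conclusion of Lemma 3.1 for $Y$.

By Eq. 15, $Y$ differs from $D\binom G{G'}$ by at most $\nu/4$ in norm. Since $\|hD\|\ge\nu\|h\|$, it follows that $Y$ is a $2k$-isometric sketch of $D$.

Next, $AY-L=A(\Xi^{(s)}+\nu G')$ has Frobenius norm at most $2\kappa\nu\sqrt N$. Thus

$$\|AY-L\|_\pi\le\frac P{200\sqrt m},\qquad\|AY\|_\pi\le\tfrac54\cdot2P+\frac{P\nu}8+\frac P{200}\le3P.$$

Moreover, $\sum_jd_j\le\sum_i\pi_i\|A_i\|_1\le P\kappa\sqrt N$. By Eq. 3,

$$\|Y\|_d\le2\|D\|_d\le4\chi P+2\nu P\kappa\sqrt N\le4\chi P+P.$$

Lemma 3.2 now gives

$$\|(B^{(s)}-A)D\|_\pi\le\frac{12P}{200}+\frac{48C_0\ell(1+\chi)P}{\sqrt k}\le\frac P4.$$

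The first block of $(B^{(s)}-A)D$ is $-E^{(s)}X^{(s)}$, so $\|X^{(s+1)}\|_\pi\le4\cdot P/4+P=2P$. The second block is $\nu(B^{(s)}-A)$, so $\|B^{(s)}\|\le\kappa+P/(4\nu)\le\Gamma$. This proves Eq. 13. With probability at least $1-\delta$ all stages succeed, and Eq. 14 holds with $s=t$.

**The iteration.** A full cycle satisfies $\|E^{(t,0)}\|\le2P4^{-t}\le2^{-t}$. Any $n$ consecutive factors of the periodic sequence consist of full cycles and at most two incomplete ones. By Eq. 14, their product has norm at most $4\bar P^22^{-n}$.

Let $x^*=T^{-1}c$, and let $\xi_s$ be the noise at step $s$. Eq. 6 reads

$$x_{s+1}-x^*=E^{(s\bmod t)}(x_s-x^*)-B^{(s\bmod t)}\xi_s.$$

Hence

$$\|x_n-x^*\|\le4\bar P^22^{-n}\|x^*\|+8\bar P^2\Gamma\eta\max_{s<n}\|x_s\|.$$

Since $8\bar P^2\Gamma\eta\le1/2$, induction gives $\|x_s\|\le10\bar P^2\|x^*\|$ for all $s$. The last term is therefore at most $80\bar P^4\Gamma\eta\|x^*\|\le(\eta/\eta_0)\|x^*\|$. This proves (b).

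For (a), run the same algorithm with $\nu=0$. Then $L=X^{(s)}G$ and $Y=TL$ exactly. All noise terms vanish, and no bound on $\|B^{(s)}\|$ is needed, so $\kappa$ is never used. ∎

### S4 Proof of Corollary 4.1

Let $\Omega$ be an $N\times p$ Bernoulli matrix with $p=\lceil Ck\Lambda\rceil$. With probability at least $1-\delta/2$, the restricted isometry constant of $\Omega^{\mathsf T}$ of order $2k$ is at most $1/4$ [4]. In that case [6, Theorem 1.2] gives the following. If $\|y-h\Omega\|\le\zeta$, then a minimizer $\hat h$ of $\|\hat h\|_1$ subject to $\|y-\hat h\Omega\|\le\zeta$ satisfies

$$\|\hat h-h\|\le Ck^{-1/2}\min_{h'\ k\text{-sparse}}\|h-h'\|_1+C\zeta.$$

Train as in Theorem 3.2(a), with failure probability $\delta/2$. Compute each column of $T^{-1}W\Omega$ to relative error $\varepsilon/\sqrt N$, using $O(\log(N\Pi/\varepsilon))$ images per column, and multiply by $W^{\mathsf T}$. Since $\|\Omega\|_F=\sqrt N$, this gives $H\Omega$ with Frobenius error at most $\varepsilon\alpha$. Apply the quoted result to each row with $\zeta=\varepsilon\alpha$. ∎

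### S5 Proof of Theorem 4.1

We use rotation invariance, as is usual in lower bounds for matrix–vector products; see [12]. The scene will be built from independent Haar orthogonal $n\times n$ matrices. By averaging, we may fix the algorithm's random choices. A complex pattern counts as two real ones. Suppose that the algorithm uses $q\le n/2$ real patterns.

Each image reveals at most one product with each orthogonal block $Q$. Orthonormalize the successive inputs to $Q$, revealing extra products if necessary, so that they span a subspace $U$ of dimension $q$. By induction on the images, the blocks are independent given the history, and each restricts on $U^\perp$ to a uniformly random isometry onto $(QU)^\perp$. Two facts follow, where $P_U$ denotes orthogonal projection onto $U$.

1. The subspace $QU$ is uniformly distributed.
2. Replacing every $Q$ by $Q'=Q(P_U-P_{U^\perp})$ changes neither the history nor the distribution of the scene.

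So, with probability at least $1/3$, the same output is correct for both the original scene and the reflected one.

**(a)** Put $\theta=20\varepsilon\le1$ and $n=\min\{\lfloor N/2\rfloor,\lfloor(1+\chi)^2/\theta^2\rfloor\}$. Let $T$ be block diagonal, with $\lfloor N/2n\rfloor$ independent blocks

$$\begin{pmatrix}I&0\\ \theta Q&I\end{pmatrix}$$

and the identity on the remaining coordinates. Only indices in the upper half of a block can have an excess, and there $d_j\le(\theta\sqrt n-1)_+\le\chi$. The corresponding rows of $T$ are rows of the identity, so $\chi_{\mathbf 1}(T)\le\chi$.

Take an output $B$ that is correct for both scenes. Consider row $i$ of the lower half of a block, and let $(b_1,b_2)$ be the part of that row of $B$ within the block. The corresponding part of $BT-I$ is $(b_1+\theta b_2Q,\ b_2-e_i)$. Let $\varepsilon_i$ and $\varepsilon_i'$ be the errors of this row in the two scenes. Then

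$$\theta\|b_2(Q-Q')\|\le\varepsilon_i+\varepsilon_i',\qquad\|b_2-e_i\|\le\min(\varepsilon_i,\varepsilon_i').$$

It follows that $\theta\|(Q-Q')_i\|\le2(\varepsilon_i+\varepsilon_i')$. On the other hand, $Q-Q'=2QP_{U^\perp}$, so

$$\sum_i\|(Q-Q')_i\|\ge2\sum_i\|(QP_{U^\perp})_i\|^2=2(n-q)\ge n.$$

Sum over the blocks and use $n\lfloor N/2n\rfloor\ge N/4$. This gives $\theta N/4\le4\varepsilon N$, which contradicts $\theta=20\varepsilon$. Hence $q>n/2$.

**(b)** Put $n=\min\{\lfloor N/2\rfloor,\lfloor\chi\rfloor\}$. Let $A$ consist of the single block

$$\begin{pmatrix}I&-I\\-I+gn^{-1/2}Q^{\mathsf T}&I\end{pmatrix}$$

and the identity on the remaining coordinates. The columns of $|I-A|$ sum to at most $1+g$. On the block,

$$T(x_1,x_2)=(y,\ y-x_1),\qquad y=g^{-1}\sqrt n\,Q(x_1+x_2).$$

The excess is at most $g$ on the upper half and zero elsewhere. Each column of $|Q|$ sums to at most $\sqrt n$, so $\chi_{\mathbf 1}(T)\le n\le\chi$.

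Take $c=(e_1,e_1)$, padded with zeros. Then $T^{-1}c=(0,\ gn^{-1/2}Q^{\mathsf T}e_1)$. The solutions for $Q$ and $Q'$ have equal norms, and their distance is $2\|P_{(QU)^\perp}e_1\|$ times that norm. One output can be correct for both only if $\|P_{QU}e_1\|^2\ge3/4$. This squared norm has mean $q/n$, so by Markov's inequality the event has probability at most $4q/(3n)$. That probability must be at least $1/3$. Hence $q\ge n/4$. ∎
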